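# A fourth-root iteration bound for augmented barriers on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

An augmented barrier is the sum of a $\nu$-normal barrier and a positive semidefinite quadratic form. Nesterov and Vial proved that the region of quadratic convergence around its analytic center can be reached in $O(\sqrt\nu\ln(\nu+\nu\kappa))$ iterations, where $\kappa$ is a condition number of the form on the cone. For self-scaled barriers we reduce this estimate to $O((\nu\kappa)^{1/4}(1+\ln(\nu/\kappa)))$ when $\kappa\le\nu$, and to $O(\sqrt\nu\,(1+\ln(\kappa/\nu)))$ otherwise. The form may be degenerate, and no sign pattern is assumed. Each iteration solves one linear system and takes $O(\ln 2\nu)$ square roots in the Jordan algebra of the cone, in exact arithmetic. The estimates extend to direct products with arbitrary cones of bounded barrier parameter, provided their proximal mappings are available. For positive definite forms we obtain a similar improvement in the speed of tracing the central path.

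**Keywords** Augmented barrier, analytic center, symmetric cones, regularized Newton method, matrix scaling.

## 1 Introduction

Let $K$ be a proper cone, $F$ a $\nu$-normal (that is, logarithmically homogeneous and self-concordant) barrier for $K$, and $Q$ a positive semidefinite operator. Nesterov and Vial [16] studied the *augmented barrier* and its *analytic center*:

$$\Phi(x)=\tfrac12\langle Qx,x\rangle+F(x),\qquad x^*=\arg\min_x\Phi(x). \tag{1.1}$$

On the positive orthant, finding $x^*$ is the diagonal scaling problem of Khachiyan and Kalantari [10]. The difficulty of (1.1) is measured from a point $\hat x\in\operatorname{int}K$ by positive constants satisfying

$$\gamma_l\langle F''(\hat x)x,x\rangle\le\langle Qx,x\rangle\le\gamma_u\langle F'(\hat x),x\rangle^2,\qquad x\in K. \tag{1.2}$$

Put $\kappa=\gamma_u/\gamma_l$. By Theorem 4 of [16], if $\gamma_u$ is known, a path-following scheme finds a point with Newton decrement at most $2/9$ in

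$$O\big(\sqrt\nu\,\ln(\nu+\nu\kappa)\big) \tag{1.3}$$

iterations. From such a point the Newton method converges quadratically. The factor $\sqrt\nu$ remains in (1.3) even when $\kappa$ is an absolute constant. This leads to our question:

> *Can the analytic center of a well-conditioned augmented barrier be found in substantially fewer than $\sqrt\nu$ iterations?*

We show that it can for every self-scaled barrier. This includes the standard barriers on products of orthants, second-order cones and semidefinite cones. From the same data, our scheme reaches the same decrement in

$$O\Big(\nu^{1/4}\min\{\nu,\kappa\}^{1/4}\big(1+|\ln(\kappa/\nu)|\big)\Big) \tag{1.4}$$

iterations. An iteration consists of one linear system and $O(\ln2\nu)$ evaluations of the proximal mapping of $F$, which has a closed form. For bounded $\kappa$, the count falls from $\nu^{1/2}\ln\nu$ to $\nu^{1/4}\ln\nu$. For $\kappa\ge\nu$, only the logarithm improves.

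Let us compare (1.4) with later work. The methods of Dvurechensky and Nesterov [6] need about the square root of the initial function gap, and this gap can be of order $\nu$ for bounded $\kappa$. The smoothing Newton method of [4] also has the factor $\sqrt\nu$. The linear programming method of [9] inverts few matrices, but makes about $n^2$ coordinate steps between inversions. Ball acceleration [2] does pass below the square root in a special case. If $K$ is the orthant and the left inequality in (1.2) holds on the whole space, it can be applied to the dual of (1.1) and gives $(\nu\kappa)^{1/3}$ linear systems, up to logarithms. Faster scaling methods are known under sign conditions. See [3] for nonnegative matrices, and [19, 11] for M-matrices, where the count went down to about $n^{1/3}$ and then to a polylogarithm. We know of no earlier bound of order $o(\sqrt\nu)$ that assumes only (1.2) with bounded $\kappa$, even on the orthant.

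Several ingredients of our scheme are known. Regularizing both the variable and the multiplier comes from the proximal method of multipliers [18], which was combined with barriers in [17]. A regularization equal to the square root of the residual appears in [12, 5], and bisection in a proximal Newton step in [13]. Moving along the proximal mapping of the barrier is the Chen–Harker–Kanzow–Smale parametrization, also used in [4, 9]. Our contribution is the analysis. We bound the error of a Newton step of any length by the increment $\langle F'(u)-F'(x),u-x\rangle$, and we show that the same increment reduces the residual. The steps therefore need not stay in a Dikin ellipsoid.

Section 2 proves the error bound. Section 3 describes the scheme and proves the main result, Theorem 2. Section 4 treats the central path, and Section 5 gives applications. Section 6 discusses the limits of the results.

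## 2 Barriers and their proximal mappings

From now on the scalar product is the one defined by $F''(\hat x)$, and we write $e=\hat x$. Then $F''(e)=I$, $F'(e)=-e$ and $\|e\|^2=\nu\ge1$. For $x,u\in\operatorname{int}K$ put

$$\|h\|_x=\langle F''(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,[F''(x)]^{-1}g\rangle^{1/2},$$

$$D(x,u)=\langle F'(u)-F'(x),u-x\rangle,\qquad q(x,u)=F'(x)+F''(x)(u-x)-F'(u).$$

The Newton decrement of a function $f$ is $\lambda(f,x)=\langle f'(x),[f''(x)]^{-1}f'(x)\rangle^{1/2}$. We use the following standard facts [14, Chapter 4], [15, Chapter 2].

- **(F1)** We have $F'(tx)=F'(x)/t$, $F''(x)x=-F'(x)\in\operatorname{int}K^*$ and $\langle F'(x),x\rangle=-\nu$.
- **(F2)** If $\|h\|_x\le1$, then $x+h\in K$ and $-F'(x)+F''(x)h\in K^*$. If $h\in K$, then $\|h\|_x\le-\langle F'(x),h\rangle$.
- **(F3)** We have $D(x,u)\ge r^2/(1+r)$ both for $r=\|u-x\|_x$ and for $r=\|F'(u)-F'(x)\|_x^*$. (The second case is the first one for the conjugate barrier.) If $r=\|u-x\|_x<1$, then $\|q(x,u)\|_x^*\le r^2/(1-r)$.
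- **(F4)** Let $f$ be $F$ plus a convex quadratic function, and let $\lambda=\lambda(f,x)<1$. Then the minimizer of $f$ is within $\lambda/(1-\lambda)$ of $x$ in the norm of $f''(x)$. The Newton step from $x$ stays in $\operatorname{int}K$ and gives a decrement at most $(\lambda/(1-\lambda))^2$.

By (F2), $\|x\|\le\langle e,x\rangle$ on $K$. Applying this to $x\pm h$ with $\|h\|_x=1$ and adding, we obtain

$$\|h\|\le\langle e,x\rangle\,\|h\|_x\qquad\text{for all }h. \tag{2.1}$$

For $p>0$, the *proximal mapping* $\pi_p(b)$ is the unique solution $x\in\operatorname{int}K$ of

$$px+F'(x)=b.$$

It is defined and continuously differentiable for all $b$.

We recall the structure of self-scaled barriers. Up to a constant, such a barrier equals $-\sum_i\beta_i\ln\det x_i$, with $\beta_i\ge1$, on a product of irreducible symmetric cones [8]. Since the cone is homogeneous, we may take $e$ as the unit of its Euclidean Jordan algebra. Our scalar product is then $\sum_i\beta_i\operatorname{tr}(x_i\circ y_i)$. With $P$ denoting the quadratic representation,

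$$F'(x)=-x^{-1},\qquad F''(x)=P(x)^{-1},\qquad \pi_p(b)=\frac{b+(b^2+4pe)^{1/2}}{2p}. \tag{2.2}$$

We need the following properties of $P$ [7]. For every $a$, the operator $P(a)$ is self-adjoint, maps the cone into itself, and satisfies $P(a)e=a^2$. For invertible $a$ and $u$, we have $(P(a)u)^{-1}=P(a)^{-1}u^{-1}$. If $a=\sum_i a_ic_i$ in a Jordan frame, then $P(a)$ multiplies the Peirce subspace with indices $(i,j)$ by $a_ia_j$.

Our proofs also allow factors that are not self-scaled.

**Definition 1** *Let $K=K_0\times K_1\times\dots\times K_m$ and $F=F_0+F_1+\dots+F_m$, where $F_j$ is a $\nu_j$-normal barrier for $K_j$ and $F_0$ is self-scaled. The factor $K_0$ may be absent, and $m$ may be zero. Put*

$$\chi=\max\{1,6\nu_1,\dots,6\nu_m\}.$$

*A linear operator $A$ into a Euclidean space is* admissible *if $\chi\|Ax\|\le\langle e,x\rangle$ for all $x\in K$.*

**Remark 1** *For self-scaled barriers $\chi=1$. Adding any number of exponential cones gives $\chi=18$, and each of them contributes an independent three-dimensional problem to the evaluation of $\pi_p$. Every normal barrier fits Definition 1 with $\chi\le6\nu$, but in general $\pi_p$ may be expensive.*

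The next lemma is the only place where the structure of the barrier is used. It puts no restriction on the distance between $x$ and $u$.

**Lemma 1** *Let $A$ be admissible. Then $\|A\|\le\sqrt\nu$, and for all $x,u\in\operatorname{int}K$ and $p>0$,*

$$\big\|A\,[pI+F''(x)]^{-1}q(x,u)\big\|\le\frac{D(x,u)}{2\sqrt p}. \tag{2.3}$$

**Proof:**
The factors are mutually orthogonal. Let $A_j$ be the restriction of $A$ to the $j$th one. For $j\ge1$ and $\|h\|\le1$ we have $e_j\pm h\in K_j$. Hence

$$2\chi\|A_jh\|\le\langle e_j,e_j+h\rangle+\langle e_j,e_j-h\rangle=2\nu_j,$$

so $\|A_j\|\le1/6$. For $j=0$, split $h$ into its positive and negative spectral parts. This gives $\|A_0h\|\le\langle e_0,h_++h_-\rangle\le\sqrt{\nu_0}\|h\|$. Thus $\|A\|^2\le\sum_j\|A_j\|^2\le\nu$.

Since $D$ is additive over the factors, it suffices to prove (2.3) for each factor separately. We drop the index, and write $q$ and $D$ without arguments.

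Let $j\ge1$. If $\|u-x\|_x\le1/2$, then (F3) gives $\|q\|_x^*\le3D$. Otherwise let

$$M=\max\{\|u-x\|_x,\ \|F'(u)-F'(x)\|_x^*\}>\tfrac12 .$$

Then $D\ge M/3$ by (F3), and $\|q\|_x^*\le2M\le6D$. Since $\sqrt t/(p+t)\le1/(2\sqrt p)$ for all $t>0$, in both cases

$$\|[pI+F''(x)]^{-1}q\|\le\frac{6D}{2\sqrt p}.$$

Together with $\|A_j\|\le1/6$, this proves (2.3).

Let $j=0$. Put $w=P(x^{-1/2})u\in\operatorname{int}K$ and $\bar q=w+w^{-1}-2e\in K$. By (2.2),

$$q=P(x)^{-1}u+u^{-1}-2x^{-1}=P(x^{-1/2})\bar q,$$

$$\langle e,\bar q\rangle=\langle x^{-1},u\rangle+\langle x,u^{-1}\rangle-2\nu_0=D.$$

Let $x=\sum_i\lambda_ic_i$ be a spectral decomposition, and let $\ell_i=\frac12\ln(\sqrt p\,\lambda_i)$. On the Peirce subspace $(i,k)$, the operator $[pI+P(x)^{-1}]^{-1}P(x^{-1/2})$ is multiplication by

$$\frac1{p\sqrt{\lambda_i\lambda_k}+1/\sqrt{\lambda_i\lambda_k}}=\frac1{2\sqrt p\,\cosh(\ell_i+\ell_k)}.$$

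We now use a Fourier representation, a device familiar from operator inequalities [1]:

$$\frac1{\cosh\ell}=\int_{-\infty}^\infty\cos(t\ell)\,\varphi(t)\,dt,\qquad \varphi(t)=\frac1{2\cosh(\pi t/2)},\qquad\int_{-\infty}^\infty\varphi(t)\,dt=1.$$

Put $\xi_t=\sum_i\cos(t\ell_i)c_i$ and $\eta_t=\sum_i\sin(t\ell_i)c_i$. The addition formula for the cosine gives

$$[pI+F''(x)]^{-1}q=\frac1{2\sqrt p}\int_{-\infty}^\infty\big(P(\xi_t)\bar q-P(\eta_t)\bar q\big)\varphi(t)\,dt.$$

Both $P(\xi_t)\bar q$ and $P(\eta_t)\bar q$ belong to $K$. By admissibility,

$$\|AP(\xi_t)\bar q\|+\|AP(\eta_t)\bar q\|\le\langle\xi_t^2+\eta_t^2,\bar q\rangle=\langle e,\bar q\rangle=D.$$

Integrating gives (2.3). $\square$

## 3 Finding the analytic center

### 3.1 Regularized Newton scheme

Fix an admissible operator $A$ and vectors $z$ and $s$. For $\mu>0$ consider

$$f_\mu(x)=\langle s,x\rangle+\tfrac\mu2\|x-z\|^2+\tfrac12\|A(x-z)\|^2+F(x),\qquad x(\mu)=\arg\min_x f_\mu(x). \tag{3.1}$$

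For problem (1.1) we shall take $z=s=0$. The general case is needed in Section 4.

We treat $A(x-z)$ as an independent variable $y$. For a pair $(x,y)$ with $x\in\operatorname{int}K$, define

$$g=s+\mu(x-z)+F'(x)+A^*y,\qquad h=y-A(x-z),$$

$$R=\big(g/\mu,\ h/\sqrt\mu\big),\qquad\rho=\|R\|.$$

We call $\rho$ the *residual*, and say that the pair is *$\mu$-centered* if $\rho\le1/9$.

Take two pairs $(x,y)$ and $(x_+,y_+)$, and put $w=(x_+-x,\ (y_+-y)/\sqrt\mu)$. In the product $\langle R_+-R,w\rangle$ the terms containing $A$ cancel, so

$$\langle R_+-R,w\rangle=\|w\|^2+D(x,x_+)/\mu. \tag{3.2}$$

**Lemma 2** *Every pair satisfies $\|x-x(\mu)\|\le\rho$ and $\lambda(f_\mu,x)\le\sqrt\mu\,\rho$.*

**Proof:**
The pair $(x(\mu),A(x(\mu)-z))$ has zero residual. Using it as the second pair in (3.2) gives $\|w\|\le\rho$. Further, $f_\mu'(x)=g-A^*h$. Hence, for every $d$,

$$\langle f'_\mu(x),d\rangle\le\sqrt\mu\,\rho\,\big(\mu\|d\|^2+\|Ad\|^2\big)^{1/2}\le\sqrt\mu\,\rho\,\langle f_\mu''(x)d,d\rangle^{1/2}.\qquad\square$$

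For a pair with $\rho>0$, the **centering step** is defined as follows.

1. Set $T=\sqrt\rho$ and $p=(1+T)\mu$. Solve the linear system
$$[pI+F''(x)]d+A^*v=-g,\qquad(1+T)v-Ad=-h. \tag{3.3}$$
2. Set $b=[pI+F''(x)]d$. For $\alpha\in[0,1]$ define
$$x_\alpha=\pi_p\big(px+F'(x)+\alpha b\big),\qquad y_\alpha=y+\alpha v,\qquad E(\alpha)=D(x,x_\alpha)/\mu .$$
3. If $E(1)\le4\rho$, take $\alpha=1$. Otherwise find by bisection an $\alpha\in(0,1)$ with $2\rho\le E(\alpha)\le4\rho$. The new pair is $(x_\alpha,y_\alpha)$.

Eliminating $v$ reduces (3.3) to one positive definite system, with the matrix $pI+F''(x)+A^*A/(1+T)$. This matrix is itself the Hessian of an augmented barrier. All points $x_\alpha$ lie in $\operatorname{int}K$ by construction.

**Theorem 1** *The centering step uses $O(\ln(2+\rho+\rho\nu/\mu))$ evaluations of $\pi_p$. The new residual satisfies*

$$\rho_+^2\le\Big(1-\frac2{2+\sqrt\rho}\Big)\rho^2. \tag{3.4}$$

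*Starting from a residual $\rho_0$, at most $14\sqrt{\rho_0}$ steps produce a $\mu$-centered pair.*

**Proof:**
*The bisection.* By the definition of $x_\alpha$,

$$p(x_\alpha-x)+F'(x_\alpha)-F'(x)=\alpha b. \tag{3.5}$$

Thus the derivative of $x_\alpha$ in $\alpha$ is $[pI+F''(x_\alpha)]^{-1}b$, which has norm at most $\|b\|/p$. The derivative of $F'(x_\alpha)$ has norm at most $\|b\|$. Hence $|E'(\alpha)|\le2\|b\|^2/\mu^2$ on $[0,1]$.

Multiply the equations (3.3) by $d$ and $v$ and add them. We get

$$\mu\|d\|^2+\|v\|^2\le-\langle g,d\rangle-\langle h,v\rangle\le\sqrt\mu\,\rho\,\big(\mu\|d\|^2+\|v\|^2\big)^{1/2},$$

so $\|v\|\le\sqrt\mu\,\rho$. Since $b=-g-A^*v$, Lemma 1 gives $\|b\|\le(\mu+\sqrt{\nu\mu})\rho$. Therefore $|E'|\le4\rho^2(1+\nu/\mu)$.

Note that $E(0)=0$. Until it stops, the bisection keeps an interval with $E<2\rho$ at the left end and $E>4\rho$ at the right end. Such an interval has length at least $1/(2\rho(1+\nu/\mu))$. This proves the first claim.

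*The decrease.* Let $\alpha$ be the accepted value. Put $E=E(\alpha)$ and $\Delta=x_\alpha-x$. From (3.3) and (3.5),

$$g_+-g=-\alpha g-T\mu\Delta,\qquad h_+-h=-\alpha h-T\alpha v-A(\Delta-\alpha d).$$

Introduce $S=R_+-R$, $w=(\Delta,\ \alpha v/\sqrt\mu)$ and $\delta=(0,\ -A(\Delta-\alpha d)/\sqrt\mu)$. The two equalities then read

$$\alpha R=\delta-S-Tw. \tag{3.6}$$

By (3.5), $[pI+F''(x)](\Delta-\alpha d)=q(x,x_\alpha)$. Lemma 1 and the bound $E\le4T^2$ give

$$\|\delta\|^2\le\frac{E^2}{4(1+T)}\le TE. \tag{3.7}$$

Using (3.6), then (3.2) with $\alpha\le1$, and then (3.7), we obtain

$$\begin{aligned}
\alpha(\rho^2-\rho_+^2)&=-2\langle\alpha R,S\rangle-\alpha\|S\|^2\\
&=(2-\alpha)\|S\|^2-2\langle\delta,S\rangle+2T\langle w,S\rangle\\
&\ge\|S-\delta\|^2-\|\delta\|^2+2T\|w\|^2+2TE\\
&\ge\|S-\delta\|^2+2T\|w\|^2+TE .
\end{aligned}\tag{3.8}$$

If $\alpha=1$, then (3.6) and the Cauchy–Schwarz inequality give

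$$\rho^2\le\big(\|S-\delta\|+T\|w\|\big)^2\le\Big(1+\frac T2\Big)\big(\|S-\delta\|^2+2T\|w\|^2\big).$$

So (3.8) yields $\rho^2-\rho_+^2\ge2\rho^2/(2+T)$. If $\alpha<1$, then $E\ge2\rho$, and (3.8) yields $\rho^2-\rho_+^2\ge2T\rho=2\rho^2/T$. In both cases (3.4) holds.

*The number of steps.* While $\rho>1/9$ we have $T>1/3$. By (3.4),

$$T_+\le T\Big(1-\frac2{2+T}\Big)^{1/4}\le T-\frac T{2(2+T)}\le T-\frac1{14}.$$

Since $T$ stays nonnegative, at most $14\sqrt{\rho_0}$ such steps are possible. $\square$

### 3.2 Path-following scheme

We follow the trajectory $x(\mu)$ as $\mu$ decreases. By a *halving* we mean replacing $\mu$ by $\mu/2$ and making centering steps until the pair is centered again.

**Lemma 3** *Let $z\in K$, $s\in K^*$ and $\langle s,z\rangle\le4\nu$. Then:*

1. *For all $\mu>0$, we have $\mu\|x(\mu)-z\|^2\le5\nu$.*
2. *For $\mu\ge21\nu$, the pair $(\pi_\mu(\mu z-s),0)$ is $\mu$-centered.*
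3. *A halving that starts from a $\mu$-centered pair has initial residual at most $\frac13+\|x(\mu)-z\|$. Hence it takes at most $14\big(\frac13+\|x(\mu)-z\|\big)^{1/2}$ steps.*

**Proof:**
By (F1), every $u\in\operatorname{int}K$ satisfies

$$\langle-F'(u)-s,u-z\rangle=\nu-\langle s,u\rangle+\langle F'(u),z\rangle+\langle s,z\rangle\le5\nu. \tag{3.9}$$

For $u=x(\mu)$ the left-hand side equals $\mu\|u-z\|^2+\|A(u-z)\|^2$. This proves the first statement.

For $u=\pi_\mu(\mu z-s)$ the left-hand side equals $\mu\|u-z\|^2$, and the pair $(u,0)$ has $g=0$. Its residual is $\|A(u-z)\|/\sqrt\mu\le\sqrt5\,\nu/\mu\le1/9$.

Finally, replacing $\mu$ by $\mu/2$ turns $R$ into $(2g/\mu-(x-z),\ \sqrt2\,h/\sqrt\mu)$. By Lemma 2, the norm of this vector is at most $2\rho+\|x-z\|\le3\rho+\|x(\mu)-z\|$. $\square$

We return to problem (1.1). Under (1.2), the center $x^*$ exists. Define

$$\omega_*=\chi\sqrt{\gamma_u}\,\|x^*\|.$$

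The optimality condition and (F1) give $\langle Qx^*,x^*\rangle=\nu$. So (1.2) implies $\gamma_l\|x^*\|^2\le\nu\le\gamma_u\nu\|x^*\|^2$, and therefore

$$1\le\omega_*\le\chi\sqrt{\nu\kappa}. \tag{3.10}$$

Multiplying the variable by $\chi\sqrt{\gamma_u}$ replaces $Q$ by $Q/(\chi^2\gamma_u)$ and changes $F$ by a constant. It does not change Newton decrements. We may thus assume that

$$\chi^2\gamma_u=1. \tag{3.11}$$

Then $\omega_*=\|x^*\|$, and any $A$ with $A^*A=Q$ is admissible. Take $z=s=0$, so that $f_\mu=\Phi+\frac\mu2\|\cdot\|^2$. The scheme is as follows.

$$\left.\begin{array}{ll}
\text{Start:}&\mu=21\nu,\quad x=e/\sqrt\mu,\quad y=0.\\[3pt]
\text{Stage 1:}&\text{While }\mu(1+\|x\|)>1,\text{ perform a halving.}\\[3pt]
\text{Stage 2:}&\text{While }\mu\langle e,x\rangle^2>\frac1{10},\text{ set in turn}\\[3pt]
&\theta=\dfrac1{10(1+\sqrt\mu\|x\|)},\quad\mu:=(1-\theta)\mu,\quad x:=x-[f_\mu''(x)]^{-1}f_\mu'(x).
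\end{array}\right\}\tag{3.12}$$

An *iteration* is a centering step of Stage 1 or a Newton step of Stage 2. The scheme uses neither $\gamma_l$ nor $\omega_*$. We need one more property of the trajectory.

**Lemma 4** *Let $r(\mu)=\|x(\mu)\|$. Then $r(\mu)\le\min\{\omega_*,\sqrt{\nu/\mu}\}$, and $\mu r(\mu)$ is nondecreasing in $\mu$.*

**Proof:**
The inequalities $f_\mu(x(\mu))\le f_\mu(x^*)$ and $\Phi(x^*)\le\Phi(x(\mu))$ give $r(\mu)\le\omega_*$. Multiplying $f'_\mu(x(\mu))=0$ by $x(\mu)$ gives $\mu r(\mu)^2\le\nu$. Finally, $x'(\mu)=-[f_\mu''(x(\mu))]^{-1}x(\mu)$ and $f''_\mu\succeq\mu I$. Hence $|r'(\mu)|\le r(\mu)/\mu$. $\square$

We can now prove the main result.

**Theorem 2** *Let $F$ be as in Definition 1, let $Q\succeq0$ satisfy (1.2), and let $\omega$ be any number with $\omega\ge\omega_*$. Then the scheme (3.12) stops at a point $x$ with $\lambda(\Phi,x)\le2/9$ after*

$$O\Big(\sqrt{\min\{\nu,\omega\}}\ \big(1+|\ln(\omega/\nu)|\big)\Big) \tag{3.13}$$

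*iterations. Each iteration solves one linear system and evaluates the proximal mapping $O(\ln2\nu)$ times. All constants are absolute.*

*In particular, one may take $\omega=\chi\sqrt{\nu\kappa}$. For a self-scaled barrier this gives the estimate (1.4).*

**Proof:**
Put $M=\min\{\nu,\omega\}\ge1$.

*Stage 1.* Since $\pi_\mu(0)=e/\sqrt\mu$, the initial pair is centered by Lemma 3. Suppose that a pair is $\mu$-centered with $\mu\le1/(4M)$. By Lemmas 2 and 4,

$$\mu(1+\|x\|)\le\tfrac{10}9\mu+\min\{\mu\omega,\sqrt{\mu\nu}\}\le\tfrac5{18}+\tfrac12<1.$$

So every halving starts from some $\mu\in(1/(4M),\,21\nu]$. By Lemmas 3 and 4, it takes

$$O\big(\min\{\sqrt\omega,\ (\nu/\mu)^{1/4}\}\big)$$

steps. If $\omega>\nu$, these numbers are dominated by a geometric progression with sum $O(\sqrt\nu)$. If $\omega\le\nu$, the halvings with $\mu\ge\nu/\omega^2$ contribute $O(\sqrt\omega)$ for the same reason. At most $1+\log_2(4\nu/\omega)$ other halvings remain, and each costs $O(\sqrt\omega)$. Thus Stage 1 satisfies (3.13).

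Throughout this stage, $\mu\ge1/(8\nu)$ and $\rho\le\frac13+2\nu$. By Theorem 1, each step uses $O(\ln2\nu)$ proximal evaluations.

At the end of Stage 1 we have $\mu\le1$. Lemma 2 then gives

$$\lambda(f_\mu,x)\le\tfrac19,\qquad\mu r(\mu)\le1. \tag{3.14}$$

*Stage 2 preserves (3.14).* The second inequality persists by Lemma 4. For the first, let $\mu_+=(1-\theta)\mu$. We have

$$f'_{\mu_+}(x)=f'_\mu(x)-\theta\mu x,\qquad f''_{\mu_+}(x)\succeq(1-\theta)f''_\mu(x),\qquad f''_\mu(x)\succeq\mu I.$$

Therefore

$$\lambda(f_{\mu_+},x)\le\frac{1/9+\theta\sqrt\mu\|x\|}{\sqrt{1-\theta}}\le\frac{1/9+1/10}{\sqrt{9/10}}<\frac14 .$$

By (F4), the Newton step brings the decrement back to at most $1/9$.

*The length of Stage 2.* By (3.14) and (F4), both $\sqrt\mu\|x-x(\mu)\|$ and $\|x-x(\mu)\|_x$ are at most $1/8$. The second bound and (F2) give $8x(\mu)-7x\in K$. Hence

$$\langle e,x\rangle\le\tfrac87\langle e,x(\mu)\rangle\le\tfrac87\sqrt\nu\,\omega,$$

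and a step is made only when $\mu>1/(14\nu\omega^2)$. The first bound, (3.14) and Lemma 4 give

$$\sqrt\mu\|x\|\le\tfrac18+\min\{\mu^{-1/2},\ \sqrt\nu,\ \omega\sqrt\mu\}.$$

Consequently, the number of steps that start with $\mu\in(2^{-j-1},2^{-j}]$ is $O(1+a_j)$, where

$$a_j=\min\{2^{j/2},\ \sqrt\nu,\ \omega2^{-j/2}\},\qquad0\le j\le\log_2(14\nu\omega^2).$$

If $\omega\le\nu$, splitting the sum at $2^j=\omega$ gives $\sum_ja_j=O(\sqrt\omega)$. If $\omega>\nu$, the indices with $2^j\le\nu$ or $2^j\ge\omega^2/\nu$ contribute $O(\sqrt\nu)$. There are at most $1+2\log_2(\omega/\nu)$ other indices, and each contributes at most $\sqrt\nu$. The number of indices is also within (3.13), because $\ln(\nu\omega)=2\ln M+|\ln(\omega/\nu)|$.

*The final point.* At termination, $\epsilon=\mu\langle e,x\rangle^2\le1/10$. By (2.1), $\mu I\preceq\epsilon F''(x)$, so $f''_\mu(x)\preceq(1+\epsilon)\Phi''(x)$. Also by (2.1), $\|\mu x\|_x^*\le\mu\|x\|\langle e,x\rangle\le\epsilon$. Since $\Phi'(x)=f'_\mu(x)-\mu x$, we conclude that

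$$\lambda(\Phi,x)\le\tfrac19\sqrt{1+\epsilon}+\epsilon<\tfrac29 .$$

The last assertion of the theorem follows from (3.10). $\square$

For $\omega\le\nu$, the quantity (3.13) is $O(\sqrt\nu)$. Since $\chi\le6\nu$, the choice $\omega=\chi\sqrt{\nu\kappa}$ never gives a larger order than (1.3).

## 4 Tracing the central path

The central path of an augmented barrier consists of the minimizers of

$$\psi_t(x)=t\langle c,x\rangle+\Phi(x),\qquad t>0.$$

Theorem 2 of [16] changes $t$ by a constant factor in $O(\sqrt\nu)$ iterations. We can do this faster when the left inequality in (1.2) holds on the whole space and $\chi^2\kappa$ is small compared with $\nu$.

**Theorem 3** *Let $F$ be as in Definition 1. Assume (1.2) and $Q\succeq\gamma_lF''(\hat x)$, and put $\bar\kappa=\max\{1,\chi^2\kappa\}$. Suppose that $\gamma_l$ and $\gamma_u$ are known, $\lambda(\psi_t,x)\le1/9$, and $0<t_+\le2t$. Then a point $x_+$ with $\lambda(\psi_{t_+},x_+)\le1/9$ can be found in*

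$$O\big((\nu\bar\kappa)^{1/4}\big)$$

*iterations. Each uses one linear system and $O(\ln(2\nu\bar\kappa))$ proximal evaluations.*

**Proof:**
Normalize as in (3.11), rescaling $c$ accordingly. Then $Q\succeq\gamma I$ with $\gamma=1/\bar\kappa\le1$, and any $A$ with $A^*A=Q-\gamma I$ is admissible.

Let $d=[\psi_t''(x)]^{-1}\psi_t'(x)$, so that $\|d\|_x\le1/9$. With $\tau=t_+/t$, put

$$z=\tau(x-d),\qquad s=t_+c+Qz=\tau\big(-F'(x)+F''(x)d\big).$$

By (F2), $z\in K$ and $s\in K^*$. By (F1), $\langle s,z\rangle=\tau^2(\nu-\|d\|_x^2)\le4\nu$. Thus Lemma 3 applies. Moreover, the function $f_\gamma$ in (3.1) differs from $\psi_{t_+}$ by a constant.

Choose an integer $J$ with $2^J\gamma\in[21\nu,42\nu)$. Start from the centered pair given by Lemma 3 for $\mu=2^J\gamma$, and make $J$ halvings. The number of steps is at most

$$14\sum_{j=1}^J\Big(\tfrac13+\sqrt{5\nu/(2^j\gamma)}\Big)^{1/2}=O\big((\nu/\gamma)^{1/4}\big).$$

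By Lemma 2, the final decrement is at most $\sqrt\gamma/9\le1/9$. Throughout, $\mu\ge\gamma$ and $\rho\le\frac13+\sqrt{5\nu/\gamma}$. So Theorem 1 gives the bound on the proximal evaluations. $\square$

## 5 Applications

### 5.1 Scaling a positive semidefinite matrix

Let $K=R^n_+$ and $F(x)=-\sum_i\ln x_i$, in the usual coordinates. Let $Q\succeq0$ have entries of arbitrary signs, with $x^TQx>0$ for all nonzero $x\ge0$. The scaled matrix $B=\operatorname{Diag}(x^*)\,Q\operatorname{Diag}(x^*)$ has unit row sums.

Put $a_i=Q_{ii}^{1/2}$ and $\hat x_i=1/a_i$. Since $|Q_{ij}|\le a_ia_j$, we can take $\gamma_u=1$. Then

$$\omega_*^2=\sum_iQ_{ii}(x_i^*)^2=\operatorname{tr}B.$$

If $\operatorname{tr}B\le n^2$, Theorem 2 gives $O((\operatorname{tr}B)^{1/4}\ln2n)$ iterations. Each proximal evaluation costs $O(n)$ scalar operations, including square roots.

Section 5.4 of [16] regularizes $Q$ to $Q+\varepsilon aa^T$ and obtains $O(\sqrt n\ln(n/\varepsilon))$ iterations. Both this matrix and $Q+\varepsilon\operatorname{Diag}(a)^2$ satisfy (1.2) with $\gamma_l=\varepsilon$ and $\gamma_u=1+\varepsilon$. For $1/n\le\varepsilon\le1$, either problem therefore takes

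$$O\big((n/\varepsilon)^{1/4}\ln2n\big)$$

iterations, independently of $Q$. Note that the spectral condition number of the second matrix can be of order $n/\varepsilon$, even after its diagonal is normalized. The standard estimates for accelerated gradient methods then give a factor $\sqrt{n/\varepsilon}$.

### 5.2 Semidefinite scaling

Let $K$ be the cone of positive semidefinite $n\times n$ matrices. Let $A_1,\dots,A_k$ be symmetric, possibly indefinite, matrices with $\sum_iA_i^2\preceq I$. Consider the problem

$$\min_X\ \tfrac12\|X\|_F^2+\tfrac12\sum_{i=1}^k\langle A_i,X\rangle^2-\ln\det X.$$

For $X\succeq0$, the Cauchy–Schwarz inequality gives $\langle A_i,X\rangle^2\le\langle A_i^2,X\rangle\operatorname{tr}X$. Also $\|X\|_F\le\operatorname{tr}X$. So (1.2) holds at $\hat X=I$ with $\gamma_l=1$ and $\gamma_u=2$. Theorem 2 gives $O(n^{1/4}\ln2n)$ iterations, independently of $k$ and of the data, whereas (1.3) gives $O(n^{1/2}\ln2n)$. Here a proximal evaluation is one square root of an $n\times n$ matrix.

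## 6 Discussion

### 6.1 What the estimates count

As in [16], we count iterations in exact arithmetic. We also treat the proximal mapping as exact. Our bounds control both the number of linear systems and the number of nonlinear evaluations between them. We do not claim a smaller total number of arithmetic operations than first-order or coordinate methods, and we prove no lower bound.

### 6.2 The restriction on the barrier

Theorem 2 is informative when $\chi$ is small and $\pi_p$ is cheap. Removing both restrictions would bear on linear programming itself. To see this, consider a problem in Karmarkar's form,

$$\min\{\langle c,x\rangle:\ x\in K,\ \langle b,x\rangle=1\}=0,\qquad b\in\operatorname{int}K^*,$$

with a solution $\bar x$. Let $s_k=c+2^{-k}b$, and let $x_k$ be the analytic center for the form $\langle s_k,x\rangle^2$. Then $-F'(x_k)=\sqrt\nu\,s_k$. On $K$ we have $\frac12\langle s_k,x\rangle\le\langle s_{k+1},x\rangle\le\langle s_k,x\rangle$. So, by (F2), finding $x_{k+1}$ from $\hat x=x_k$ is a problem with $\kappa=4$.

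Again by (F2), $x_k-2^k\bar x/\sqrt\nu\in K$. Together with $\langle c,x_k\rangle\le\sqrt\nu$, this gives $\langle c,x_k\rangle/\langle b,x_k\rangle\le\nu2^{-k}$. Thus each such centering problem halves a bound on the optimality gap. A method with $o(\sqrt\nu)$ ordinary Newton steps for $\kappa=4$, valid for the logarithmic barrier of every polyhedral cone, would therefore improve the classical $\sqrt\nu$ rate for linear programming. Our results do not do this.
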